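\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmo}{\{-1,1\}}

\begin{document}
\title{Nearly orthogonal and equiangular VC classes:\\ the optimal base, with a square-root error term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a class of sign vectors with VC-dimension $d$ and pairwise correlations at most a small $\gamma$ has at most $2^{d+O(\sqrt d+d\log\log(1/\gamma)/\log(1/\gamma))}$ members. The bound of Gottlieb, Kontorovich and Mossel is at least $4^d$. For orthogonal classes our bound is $2^{d+O(\sqrt d)}$. If all correlations equal a fixed $\gamma\in[0,1)$, we obtain $(2/(1-\sqrt\gamma))^d\,2^{O(\sqrt d)}$, and we show that this base is optimal for every rational $\gamma$. The method extends to larger alphabets.
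\end{abstract}

\section{Introduction and statement of results}

How many well separated functions can a class of small VC-dimension contain? Let $F\subseteq\pmo^n$ have VC-dimension at most $d$, and suppose that distinct members have normalized inner product at most $\gamma<1$. Equivalently, they differ in at least a $(1-\gamma)/2$ fraction of the coordinates. Haussler \cite{Haussler} proved that
\begin{equation}\label{eq:haussler}
|F|\le e(d+1)\Big(\frac{4e}{1-\gamma}\Big)^d .
\end{equation}
For inner products in $[-\gamma,\gamma]$ and $1\le d\le n/2$, Gottlieb, Kontorovich and Mossel \cite{GKM} obtained
\begin{equation}\label{eq:gkm}
|F|\le 100\cdot2^{d\beta(\gamma)},\qquad
\beta(\gamma)=1/H^{-1}\big(\log(2/(1+\gamma))\big),
\end{equation}
where $H$ is the binary entropy and logarithms are to base $2$. This beats (\ref{eq:haussler}) for small $\gamma$. However, $\beta(\gamma)\ge\beta(0)=2$, whereas their example of an orthogonal class has only $2^d$ members. Bounds that also involve $n$ are given by Hu, Weinberger and Shayevitz \cite{HWS}. We know of no published general bound with a base below $4$.

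To state our estimates, put $\omega(0)=0$ and
\[
\omega(\eta)=\frac{\log\log(8+1/\eta)}{\log(8+1/\eta)},\qquad
R(d,\eta)=\sqrt d+d\,\omega(\eta).
\]
Our main result, Theorem \ref{thm:main}, says that for $0\le\gamma\le1/2$,
\begin{equation}\label{eq:ours}
\log|F|\le d+O\big(R(d,\gamma)\big).
\end{equation}
So an orthogonal class has at most $2^{d+O(\sqrt d)}$ members, and every Hadamard matrix of order $N$ has VC-dimension at least $\log N-O(\sqrt{\log N})$. The translates of the squares in a field of odd order $q$ have correlations $O(1/q)$, so their VC-dimension is at least $\log q-O(\sqrt{\log q})$. McDonald, Sahay and Wyman \cite{MSW} proved the lower bound $(\frac12-o(1))\log q$ and conjectured that $\frac12$ can be replaced by $1$.

The method is not confined to correlations near zero. For any $\gamma\in[0,1)$, if all inner products lie in $[\gamma-\eta,\gamma]$, then Theorem \ref{thm:narrow} gives
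\begin{equation}\label{eq:narrow}
\log|F|\le d\log\frac{2}{1-\sqrt\gamma}+O_\gamma\big(R(d,\eta)\big).
\end{equation}
Theorem \ref{thm:lower} matches the main term with $\eta=0$, for every rational $\gamma$. For alphabets of size $k$, Theorem \ref{thm:kary} lowers the base in \cite{GKM}, which exceeds $2k$, to $k$ for the graph dimension and to $k/\lfloor k/2\rfloor$ for the pseudo-dimension.

Two gaps remain. For orthogonal classes the largest value of $\log|F|-d$ lies between $\log d-1$ and $O(\sqrt d)$. For fixed small $\gamma$ the best exponent lies between $1+\Omega(\sqrt\gamma)$ and $1+O(\omega(\gamma))$. We do not improve (\ref{eq:haussler}) for arbitrary classes with large $\gamma$.

Like Dudley \cite{Dudley} and the authors of \cite{GKM}, we project onto random coordinates. The second moment computation behind the leftover hash lemma \cite{ILL} shows that an orthogonal class with $|F|\gg2^r$ realizes most patterns on $r$ random coordinates. Shattering requires all of them. For random linear maps over $\mathbb F_2$, Alon et al.\ \cite{ADMPT} and Dhar and Dvir \cite{DD} obtain uniform statements of this kind, with smaller losses than ours, by using the linear structure. We have only pairwise information, and we argue as follows. The frequency of a pattern is a sum over the leaves of a binary tree. If this sum is abnormal, then either one leaf is large, or there is a long list of large subtree sums, each involving coordinates that no later one involves. A second moment bound excludes the first case. In the second case the probabilities multiply, and the product survives a union bound over all patterns.

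\section{Definitions and notation}

Write $[n]=\{1,\dots,n\}$. On $\mathbb R^n$ we use $\ip fg=\frac1n\sum_xf_xg_x$ and its norm $\|\cdot\|$. For weights $w=(w_f)_{f\in F}$, the norms $\|w\|_1$ and $\|w\|_2$ are unnormalized. A set of coordinates is \emph{shattered} if every sign pattern on it is the restriction of a member of $F$. The VC-dimension is the largest size of a shattered set.

Besides (\ref{eq:haussler}), we use Pajor's lemma \cite{Pajor}: every $Z\subseteq\pmo^m$ shatters at least $|Z|$ subsets of $[m]$. We write $\binom m{\le j}=\sum_{i\le j}\binom mi$. This is at most $(em/j)^j$ for $1\le j\le m$, and at most $2^{mH(j/m)}$ for $j\le m/2$. The function $\omega$ is bounded and nondecreasing, and $R(d,2\eta+2^{-d})=O(R(d,\eta))$.

\section{Upper estimates}

\subsection{Preliminaries: centering}

All our upper bounds use the correlations only through the following inequality.

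\begin{lemma}\label{lem:bessel}
Let $e_f$ be vectors in an inner product space with $\|e_f\|\le2$ and $\ip{e_f}{e_g}\le\eta$ for $f\ne g$, where $\eta\ge0$. Then for all real weights $w$,
\[
\Big\|\sum_fw_fe_f\Big\|^2\le8\big(\|w\|_2^2+\eta\|w\|_1^2\big).
\]
\end{lemma}
\begin{proof}
For $w\ge0$ the left side is at most $4\|w\|_2^2+\eta\|w\|_1^2$. In general, split $w$ into its positive and negative parts and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{proof}

\begin{proposition}\label{prop:core}
For every $\alpha_0<1$ and $\Gamma\ge1$ there are $\eta_0,C>0$ with the following property. Let $F$ be a finite family in $\pmo^n$, with repetitions allowed, of VC-dimension at most $d$, where $d\ge1$. Suppose that $h\in\mathbb R^n$ satisfies $\|h\|\le\alpha\le\alpha_0$, that $0\le\eta\le\eta_0$, and that
\begin{equation}\label{eq:bessel}
\Big\|\sum_{f\in F}w_f(f-h)\Big\|^2\le\Gamma\big(\|w\|_2^2+\eta\|w\|_1^2\big)
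\quad\text{for all }w.
\end{equation}
Then $\log|F|\le d\log\frac2{1-\alpha}+C\,R(d,\eta)$.
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for $d\ge1$ and $0\le\gamma\le1/2$. If $F\subseteq\pmo^n$ has VC-dimension at most $d$, and $\ip fg\le\gamma$ for all distinct $f,g\in F$, then
\[
|F|\le2^{\,d+C(\sqrt d+d\,\omega(\gamma))}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:bessel}, (\ref{eq:bessel}) holds with $h=0$, $\Gamma=8$ and $\eta=\gamma$. If $\gamma\le\eta_0$, apply Proposition \ref{prop:core} with $\alpha=0$. Otherwise $R(d,\gamma)=\Omega(d)$, and (\ref{eq:haussler}) suffices.
\end{proof}

\begin{theorem}\label{thm:narrow}
For each $\gamma\in[0,1)$ there is $C_\gamma$ such that the following holds for $d\ge1$ and $\eta\ge0$. If $F\subseteq\pmo^n$ has VC-dimension at most $d$, and $\gamma-\eta\le\ip fg\le\gamma$ for all distinct $f,g\in F$, then
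\[
|F|\le\Big(\frac2{1-\sqrt\gamma}\Big)^d\,2^{\,C_\gamma(\sqrt d+d\,\omega(\eta))}.
\]
\end{theorem}
\begin{proof}
We may assume that $|F|\ge2^d$. By (\ref{eq:haussler}) we may also assume that $d$ is large and $\eta$ is small in terms of $\gamma$. Let $h$ be the mean of $F$. Then $\|h\|^2\le\gamma+2^{-d}$, and $\ip fh\ge\gamma-\eta$ for every $f\in F$. Hence $\ip{f-h}{g-h}\le2\eta+2^{-d}$ for $f\ne g$. Apply Lemma \ref{lem:bessel} and Proposition \ref{prop:core}, with $\alpha=\sqrt\gamma+2^{-d/2}$ and with $2\eta+2^{-d}$ in place of $\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}\label{sec:core}

We may assume that $|F|\ge2^d$. We may also assume that $d$ is large, since increasing $d$ to a constant only affects $C$. Set
\begin{gather*}
L=\min\{d,\log(1/\eta)\},\qquad \Delta=\sqrt d+\frac{d\log L}L,\\
p=\frac{1-\alpha-1/L}2,\qquad\lambda=\frac{1-p}p,\qquad
u=\Big\lceil\frac{9d\log(1/p)}L\Big\rceil,\qquad r=d+1+u,\\
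m=4d,\qquad B=\binom m{\le u},\qquad\theta=\frac1{8B^3},\qquad\mu=C_1\Delta .
\end{gather*}
Here and in Section \ref{sec:tech}, implied constants depend only on $\alpha_0$ and $\Gamma$, and never on $C_1$. We choose the constant $C_1$ large in terms of them. We then take $L$ large in terms of all the constants, which we may do by decreasing $\eta_0$ and increasing $d$.

With these choices $p<1/2$ is bounded away from $0$, and $\Delta=O(R(d,\eta))$. The ratio $\Delta/d$ is as small as we wish. Also $u=\Theta(d/L)$, $u\ge2$, $r\le2d$, $\mu\le d$ and $B=2^{O(\Delta)}$.

\medskip\noindent\emph{Pattern frequencies.}
Lemma \ref{lem:normal} provides a set of coordinates $X$, on which $|h_x|\le1-2p$, and a subfamily $G$ with $|G|\ge|F|/(4L)$. It suffices to refute
\begin{equation}\label{eq:big}
|G|\,p^r\ge2^\mu ,
\end{equation}
since otherwise $\log|F|\le r\log(1/p)+\mu+\log(4L)=d\log\frac2{1-\alpha}+\mu+O(\Delta)$. So assume (\ref{eq:big}).

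Draw $x_1,\dots,x_m$ independently and uniformly from $X$. For $x\in X$ and $s=\pm1$ put
\[
\psi_f(x)=\frac{f_x-h_x}{\sqrt{1-h_x^2}},\qquad
c_i(s)=\frac{s-h_{x_i}}{\sqrt{1-h_{x_i}^2}},\qquad
\pi_i(s)=\frac{1+sh_{x_i}}2\in[p,1-p].
\]
For $z\in\pmo^m$ let $y_i=y_i(f,z)=c_i(z_i)\psi_f(x_i)$. Direct computation gives
\begin{equation}\label{eq:y}
1+y_i=\frac{\one\{f_{x_i}=z_i\}}{\pi_i(z_i)},\qquad
c_i(s)^2=\frac{1-\pi_i(s)}{\pi_i(s)}\le\lambda,\qquad |y_i|\le\lambda .
\end{equation}
For disjoint $U,A\subseteq[m]$ define
\[
W_{U,A}(z)=\frac1{|G|}\sum_{f\in G}\ \prod_{i\in U}y_i\prod_{i\in A}(1+y_i),
\qquad D_A=W_{\emptyset,A}\ge0 .
\]
For $i\notin U\cup A$ we have
\begin{equation}\label{eq:rec}
W_{U,A\cup\{i\}}=W_{U,A}+W_{U\cup\{i\},A}.
\end{equation}
Averaging over $z_i$ with weights $\pi_i$ kills the last term. Thus, with $\|\cdot\|_\infty$ denoting the maximum absolute value over $z$,
\begin{equation}\label{eq:mono}
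\|W_{U,A}\|_\infty\le\|W_{U,A'}\|_\infty\qquad(A\subseteq A').
\end{equation}
The main estimate is Lemma \ref{lem:sup}. It states that, under (\ref{eq:big}),
\begin{equation}\label{eq:sup}
\Pr\big(\|W_{U,A}\|_\infty>\theta\big)\le\theta
\qquad\text{whenever }|U|=u,\ |A|\le d+1 .
\end{equation}

\medskip\noindent\emph{The terms of low degree.}
Terms with $|U|<u$ need not be small. We collect them in
\[
Q(z)=\sum_{T\subseteq[m],\ |T|<u}W_{T,\emptyset}(z),\qquad
Z=\{z\in\pmo^m:Q(z)^2\ge1/(2B)\}.
\]
The polynomial $Q$ is multilinear, has degree less than $u$, and equals $1$ at the point $(h_{x_1},\dots,h_{x_m})\in[-1,1]^m$. So $\|Q\|_\infty\ge1$. For uniform $z$, the Cauchy--Schwarz inequality and Parseval's identity give $\|Q\|_\infty^2\le B\,\E_zQ^2$. On the other hand, $\E_zQ^2\le1/(2B)+2^{-m}|Z|\,\|Q\|_\infty^2$. Therefore, for every sample,
\begin{equation}\label{eq:Z}
2^{-m}|Z|\ge1/(2B).
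\end{equation}

Call a $(d+1)$-element set $S\subseteq[m]$ \emph{good} if $\|W_{U,S\setminus U}\|_\infty\le\theta$ for every $u$-element set $U\subseteq[m]$. By (\ref{eq:sup}), a given $S$ fails to be good with probability at most $B\theta$.

We claim that $Z$ shatters no good $S$. Since the VC-dimension of $F$ is at most $d$, some pattern on $S$ is not of the form $(f_{x_i})_{i\in S}$ with $f\in F$. Let $z$ be any extension of this pattern. By (\ref{eq:y}), $W_{V,S}(z)=0$ for all $V\subseteq[m]\setminus S$.

For each such $V$ with $|V|<u$, expand $W_{V,S}$ by (\ref{eq:rec}). Always remove the largest element of the second index set, and stop when that set is empty or the first set has $u$ elements. Summing the resulting identities over $V$ gives
\[
0=Q(z)+\sum_{|U|=u,\ U\cap S\ne\emptyset}W_{U,A(U)}(z),\qquad
A(U)=\{i\in S:i<\min(U\cap S)\}.
\]
By (\ref{eq:mono}) and goodness, $|Q(z)|\le B\theta<(2B)^{-1/2}$. So $z\notin Z$, which proves the claim.

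Consequently, a set shattered by $Z$ either has at most $d$ elements, or its first $d+1$ elements form a set that is not good. Pajor's lemma now yields
\[
2^{-m}\,\E|Z|\le2^{-4d}\binom{4d}{\le d}+B\theta\le2^{-d/2}+\frac1{8B}.
\]
Since $B=2^{O(\Delta)}$ and $\Delta/d$ is small, this contradicts (\ref{eq:Z}).\qed

\section{Extension to $k$-ary alphabets}

For $f,g\in[k]^n$ at normalized Hamming distance $\rho(f,g)$, let $\gamma_k(f,g)=1-\frac k{k-1}\rho(f,g)$, as in \cite{GKM}. The \emph{graph dimension} of $F\subseteq[k]^n$ is the largest size of a set $I\subseteq[n]$ for which there is $a\in[k]^I$ such that $(\one\{f_x=a_x\})_{x\in I}$ takes all $2^{|I|}$ values as $f$ ranges over $F$. The \emph{pseudo-dimension} is defined in the same way with $f_x\ge a_x$; see \cite{HL}.

\begin{theorem}\label{thm:kary}
For each $k\ge3$ there are $\gamma_0,C>0$ such that the following holds for $d\ge1$ and $0\le\gamma\le\gamma_0$. Let $F\subseteq[k]^n$ satisfy $\gamma_k(f,g)\le\gamma$ for all distinct $f,g\in F$.
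\begin{itemize}
\item[(a)] If the graph dimension is at most $d$, then $|F|\le k^d\,2^{CR(d,\gamma)}$.
\item[(b)] If the pseudo-dimension is at most $d$, then $|F|\le(k/\lfloor k/2\rfloor)^d\,2^{CR(d,\gamma)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $e_f(x,a)=\one\{f_x=a\}-1/k$, and use the inner product $\frac1n\sum_{x,a}$. Then $\ip{e_f}{e_g}=\frac{k-1}k\gamma_k(f,g)$, so Lemma \ref{lem:bessel} applies with $\eta=\gamma$.

For (a), encode $f$ by the sign vector $\tilde f(x,a)=2\cdot\one\{f_x=a\}-1$ on $[n]\times[k]$. A shattered set cannot contain two pairs with the same $x$, so the encoded family has VC-dimension at most $d$. For the constant vector $h=2/k-1$ we have $\tilde f-h=2e_f$.

For (b), let $\tilde f_x=1$ if $f_x>\lceil k/2\rceil$, and $\tilde f_x=-1$ otherwise. Again the VC-dimension is at most $d$. For the constant vector $h=2\lfloor k/2\rfloor/k-1$ we have $\tilde f_x-h_x=2\sum_{a>\lceil k/2\rceil}e_f(x,a)$.

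In both cases (\ref{eq:bessel}) holds with $\Gamma=16k$, by Cauchy--Schwarz in case (b). Apply Proposition \ref{prop:core} with $\alpha=\|h\|$.
\end{proof}

When $k$ is a prime power, the $k^d$ linear functions on $\mathbb F_k^d$ have $\gamma_k=0$ and graph dimension $d$, so the base in (a) is optimal. For even $k$ the base in (b) is $2$. This is optimal too, since the pseudo-dimension never exceeds $\log|F|$ and there are arbitrarily large classes with $\gamma_k=0$.

\section{Lower bounds}

We use a random set system, much as Koml\'os, Pach and Woeginger \cite{KPW} did for $\varepsilon$-nets. We then reweight the coordinates to make the inner products exact.

\begin{theorem}\label{thm:lower}
Let $\gamma\in[0,1)$ be rational and let $p=(1-\sqrt\gamma)/2$. For all large $d$ there is a class $F$ of VC-dimension at most $d$, with $\ip fg=\gamma$ for all distinct $f,g\in F$, such that $|F|=\lfloor p^{2-d}/2\rfloor$. For $\gamma=0$ one can take $|F|=d\,2^{d-1}$.
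\end{theorem}
\begin{proof}
Let $N$ be the desired size and $n=N^8$. Take an $N\times n$ matrix with independent entries, equal to $-1$ with probability $p$ and to $1$ otherwise.

Fix $d+1$ columns. A pattern on them with exactly three entries $1$ is matched by a given row with probability at most $p^{d-2}$. Distinct patterns need distinct rows. So when $N=\lfloor p^{2-d}/2\rfloor$, all these patterns occur with probability at most
\[
(Np^{d-2})^{\binom{d+1}3}\le2^{-\binom{d+1}3}.
\]
When $\gamma=0$ and $N=d\,2^{d-1}$, compare instead with a Poisson number of rows with mean $2N$. This number is at least $N$ with probability at least $1/2$, and it makes the occurrences of different patterns independent. So the columns are shattered with probability at most
\[
2(1-e^{-d/2})^{2^{d+1}}\le2\exp\big(-(2/\sqrt e)^d\big).
\]
There are only $2^{O(d^2)}$ sets of $d+1$ columns. In both cases the VC-dimension is therefore at most $d$ with probability tending to $1$.

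Let $\psi_f$ be the entry of a column in row $f$, normalized to have mean $0$ and variance $1$. List the functions $1$, $\psi_f$ and $\psi_f\psi_g$ (over unordered pairs $f\ne g$) as $\phi_0=1,\phi_1,\dots$. They are orthonormal and bounded by $1/p$, and there are at most $N^2$ of them. Their empirical Gram matrix $\Sigma$ over the $n$ columns satisfies $\E\|\Sigma-I\|_{\rm F}^2\le p^{-4}N^{-4}$ in the Frobenius norm. So $\|\Sigma-I\|_{\rm F}\le N^{-3/2}$ with probability tending to $1$.

In that event $c=\Sigma^{-1}e_0$ is within Euclidean distance $2N^{-3/2}$ of the first unit vector $e_0$. The weights $w_x=\frac1n\sum_ac_a\phi_a(x)$ are then positive, because $|nw_x-1|\le2N^{-1/2}/p$. They satisfy $\sum_xw_x\phi_a(x)=\one\{a=0\}$, and hence
\[
\sum_xw_x=1,\qquad\sum_xw_xf_xg_x=\gamma\quad(f\ne g).
\]
This rational linear system has a positive solution, so it has a positive rational solution. Repeat each column in proportion to its rational weight. This does not change the VC-dimension.
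\end{proof}

\section{Technical lemmata}\label{sec:tech}

We keep the notation and conventions of Section \ref{sec:core}. The first lemma supplies $X$ and $G$. Write $\kappa(f,g)=\E_{x\in X}\psi_f(x)\psi_g(x)$.

\begin{lemma}\label{lem:normal}
There are a nonempty set $X\subseteq[n]$ on which $|h_x|\le1-2p$, a subfamily $G$ with $|G|\ge|F|/(4L)$, and a number $1\le\Lambda\le2^{O(\Delta)}$, such that for $2\le j\le2d$ and all $w\in\mathbb R^G$,
\begin{equation}\label{eq:kappa}
\sum_{f,g\in G}|w_fw_g|\,|\kappa(f,g)|^j\le2^{-jL/3}\|w\|_1^2+\Lambda\|w\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $X=\{x:h_x^2\le\alpha^2+L^{-2}\}$. Markov's inequality gives $|X|\ge n/(2L^2)$. On $X$ we have $|h_x|\le1-2p$, and so $1-h_x^2\ge2p$. With $\Lambda_0=\Gamma L^2/p$, (\ref{eq:bessel}) implies
\begin{equation}\label{eq:bessel2}
\E_{x\in X}\Big(\sum_fw_f\psi_f(x)\Big)^2\le\Lambda_0\big(\|w\|_2^2+2^{-L}\|w\|_1^2\big).
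\end{equation}
The mean $\bar f$ of $F$ satisfies $\|\bar f-h\|^2\le2\Gamma2^{-L}$, by (\ref{eq:bessel}) and $|F|\ge2^d$. Since $\psi_f(x)^2=1+2h_x(h_x-f_x)/(1-h_x^2)$, the average of $\kappa(f,f)$ over $F$ is $1+O(L2^{-L/2})\le1+1/(2L)$. By Markov's inequality, $G=\{f:\kappa(f,f)\le1+1/L\}$ has at least $|F|/(4L)$ members. On $G$ we have $|\kappa|\le1+1/L$.

Fix $f\in G$. For $g\in G$ put $w_g=\kappa(f,g)$ if $|\kappa(f,g)|>2^{-L/3}$, and $w_g=0$ otherwise. Let $S=\|w\|_2^2$, so that $\|w\|_1\le2^{L/3}S$. By Cauchy--Schwarz and (\ref{eq:bessel2}),
\[
S^2=\Big(\sum_gw_g\kappa(f,g)\Big)^2\le2\Lambda_0\big(S+2^{-L/3}S^2\big).
\]
As $L$ is large, $S\le4\Lambda_0$. Hence the symmetric matrix with entries $|\kappa|^j\one\{|\kappa|>2^{-L/3}\}$ has row sums at most $\Lambda=4\Lambda_0e^{2d/L}$, and so has operator norm at most $\Lambda$. The remaining pairs contribute at most the first term of (\ref{eq:kappa}).
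\end{proof}

From now on we assume (\ref{eq:big}). We first show that no pattern is very frequent.

\begin{lemma}\label{lem:load}
There is $1\le K\le2^{O(\Delta)}$ such that $\Pr(\|D_{[r]}\|_\infty>K)\le2^{-d}$.
\end{lemma}
\begin{proof}
Fix $z$ and put $Y_i=\max\{D_{[i]}(z),1\}$, so that $Y_0=1$. Condition on $x_1,\dots,x_{i-1}$, and let $w_f=|G|^{-1}\prod_{l<i}(1+y_l)\ge0$. Then $\|w\|_1\le Y_{i-1}$. Also $\|w\|_2^2\le2^{-\mu}Y_{i-1}$, by (\ref{eq:y}) and (\ref{eq:big}).

The increment $\delta=D_{[i]}(z)-D_{[i-1]}(z)=\sum_fw_fy_i$ satisfies $|\delta|\le\lambda Y_{i-1}$. By Cauchy--Schwarz and (\ref{eq:kappa}) with $j=2$,
\[
\E\delta^2\le\lambda\sum_{f,g}w_fw_g\kappa(f,g)
\le\lambda Y_{i-1}^2\big(2^{-2L/3}+\Lambda2^{-\mu}\big)^{1/2}.
\]
Since $C_1$ is large, $\Lambda2^{-\mu}\le2^{-\sqrt d}$. Put $\ell=\min\{L,\sqrt d\}$. Then $\xi=|\delta|/(\lambda Y_{i-1})\in[0,1]$ has conditional mean at most $2^{-\ell/7}$.

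Let $\nu=\ell/(7\log(1/p))\ge1$. By convexity, $(1+\lambda\xi)^\nu\le1+p^{-\nu}\xi$, which has conditional mean at most $2$. As $Y_i\le(1+\lambda\xi)Y_{i-1}$, we get $\E Y_r^\nu\le2^r$. Summing over the $2^r$ patterns gives $\E\|D_{[r]}\|_\infty^\nu\le2^{4d}$. Take $K=2^{5d/\nu}$.
\end{proof}

The next lemma is deterministic. Consider a complete binary tree with a real value at each node, such that each internal value is the sum of the values of the two children. Descendants of a node are identified with binary strings, and a node counts as its own descendant.

\begin{lemma}\label{lem:tree}
Let $v$ be an internal node and let $b,j\ge1$ be integers. Call a descendant of $v$ \emph{heavy} if it is at most $b$ levels below $v$ and its absolute value is at least $1/\binom b{\le2j}$ times that of $v$. Then one of the following holds.
\begin{itemize}
\item \emph{Advance:} some heavy node $v'$ is a leaf or is exactly $b$ levels below $v$.
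\item \emph{Fork:} there are heavy nodes $t,v'$ and at least $j$ positions at which the string of $t$ has a $1$ and the string of $v'$ has a $0$.
\end{itemize}
\end{lemma}
\begin{proof}
The node $v$ is heavy. Let $P$ be a heavy string of maximal length $l$. If there is no advance, then $l<b$ and we can extend $P$ to a node $P'$ of length $l+1$.

Walk down from $v$ along every branch. Stop on reaching length $l+1$, or as soon as the string has differed from $P'$ in $2j$ positions. A stopping node is determined by its set of differences from $P'$, so there are at most $\binom b{\le2j}$ stopping nodes. Their values sum to the value of $v$. Thus one of them, say $V$, is heavy.

By maximality, $V$ has length at most $l$, so it differs from $P$ in exactly $2j$ positions. At least $j$ of these differences go in the same direction. Take $\{t,v'\}=\{P,V\}$ in the corresponding order.
\end{proof}

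We apply this to the following tree. Let $U_0=\{d+2,\dots,r\}$. The nodes are the pairs $v=(U,[i])$ with $0\le i\le d+1$ and $U_0\subseteq U\subseteq\{i+1,\dots,r\}$. The root is $(U_0,[d+1])$. For $i\ge1$, the $0$-child of $(U,[i])$ is $(U,[i-1])$ and the $1$-child is $(U\cup\{i\},[i-1])$. For each $z$, the values $W_v(z)=W_{U,[i]}(z)$ are additive by (\ref{eq:rec}). Put
\[
I(v)=U\cup[i],\qquad\sigma(v)=\mu+r-i\in[\sqrt d,3d].
\]
The value $W_v(z)$ depends only on the $x_l$ with $l\in I(v)$, and $I(v)$ can only shrink as we descend.

\begin{lemma}\label{lem:test}
Let $t=(U,[i])$ be a node and let $J\subseteq U$ satisfy $|J|\ge2$ and $|J|\ge9\log(1/p)\sigma(t)/L$. Fix $z$, and fix all $x_l$ with $l\notin J$ in such a way that $\|D_{I(t)\setminus J}\|_\infty\le K$. Then, averaging over $(x_l)_{l\in J}$,
\[
\E\,W_t(z)^2\le2\Lambda K^2\,2^{-p\sigma(t)} .
\]
\end{lemma}
\begin{proof}
Write $a=r-i\ge|U|$ and $j=|J|$, and let
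\[
w_f=|G|^{-1}\prod_{l\in U\setminus J}y_l\prod_{l\le i}(1+y_l).
\]
By (\ref{eq:y}), independence and (\ref{eq:kappa}),
\[
\E W_t(z)^2\le\lambda^j\sum_{f,g}w_fw_g\kappa(f,g)^j
\le\lambda^j\big(2^{-jL/3}\|w\|_1^2+\Lambda\|w\|_2^2\big).
\]
By (\ref{eq:mono}), $\|w\|_1\le\lambda^{a-j}K$. The first term therefore contributes at most
\[
\lambda^{2a}K^2p^{3\sigma(t)}\le K^2p^{\sigma(t)}\le K^22^{-\sigma(t)}.
\]
For the second term, (\ref{eq:y}) gives
\[
\|w\|_2^2\le\frac{\lambda^{a-j}p^{-i}}{|G|}\cdot\frac1{|G|}\sum_{f\in G}\ \prod_{l\in U\setminus J}\psi_f(x_l)^2\prod_{l\le i}(1+y_l).
\]
Now
\[
\psi_f(x_l)^2=\sum_{s=\pm1}(1-\pi_l(s))\,\frac{\one\{f_{x_l}=s\}}{\pi_l(s)},
\]
and the two coefficients $1-\pi_l(s)$ sum to $1$. So the last average over $f$ is a convex combination of values of $D_{I(t)\setminus J}$, and is at most $K$. By (\ref{eq:big}), the second term contributes at most
\[
\Lambda K\lambda^ap^{-i}/|G|\le\Lambda K(1-p)^a2^{-\mu}\le\Lambda K2^{-p\sigma(t)}.\qedhere
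\]
\end{proof}

\begin{lemma}\label{lem:sup}
If $U,A\subseteq[m]$ are disjoint, $|U|=u$ and $|A|\le d+1$, then $\Pr(\|W_{U,A}\|_\infty>\theta)\le\theta$.
\end{lemma}
\begin{proof}
By (\ref{eq:mono}) and symmetry, we may take $(U,A)$ to be the root of the tree. For a node $v$ with $\sigma=\sigma(v)$, define
\[
j(v)=1+\Big\lceil\frac{18\sigma\log(1/p)}L\Big\rceil,\qquad
b(v)=\begin{cases}\lceil p\sigma^2/(100d)\rceil,&\sigma\le L,\\
\lceil p\sigma/100\rceil,&\sigma>L.\end{cases}
\]
In both cases $b(v)\le\lceil p\sigma/100\rceil$, since $L\le d$.

\medskip\noindent\emph{The descent.}
Suppose that the root has absolute value greater than $\theta$ at some $z$. Starting at the root, apply Lemma \ref{lem:tree} with $b(v)$ and $j(v)$ at the current node $v$, and move to $v'$. Every such move goes strictly down. Stop on reaching a leaf, or once the sum of $\sigma(v)$ over the nodes $v$ where forks occurred is at least $16r/p$. At the end this sum is $O(d)$.

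Define the cost of the step at $v$ to be $\log\binom{b(v)}{\le2j(v)}$. If $\sigma\le L$, then $j(v)=O(1)$ and the cost is $O(\log(2\sigma/\sqrt d))$. If $\sigma>L$, then $j(v)=\Theta(\sigma/L)$ and $b(v)=\Theta(\sigma)$, so the cost is $O(\sigma\log L/L)$. In either case the cost is $O(\sigma\Delta/d)$. Hence the forks cost $O(\Delta)$ in total.

For the advances, consider a range $y\le\sigma<2y$, where $y=2^i\sqrt d\le3d$. An advance that does not reach a leaf increases $\sigma$ by $b(v)$. So the range contains $O(d/y)$ advances with $\sigma\le L$, and $O(1)$ advances with $\sigma>L$. Their total cost is
\[
O\big(2^{-i}(i+1)\sqrt d+y\log L/L\big).
\]
The sum of these costs over $i\ge0$ is $O(\Delta)$.

It follows that there is a number $\tau=2^{-O(\Delta)}$, independent of the sample, of $z$ and of $C_1$, such that every node visited, and the node $t$ of every fork, has absolute value at least $\tau$. We now bound the probabilities of the two ways of stopping.

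\medskip\noindent\emph{Stopping at a leaf.}
A leaf has the form $(T,\emptyset)$ with $U_0\subseteq T\subseteq[r]$. Apply (\ref{eq:y}) and (\ref{eq:kappa}) with $w_f=1/|G|$. Since $1+\lambda=1/p$,
\[
\sum_T\E\|W_{T,\emptyset}\|_\infty^2
\le\sum_T\lambda^{|T|}\Big(2^{-uL/3}+\frac\Lambda{|G|}\Big)
\le p^{-r}\Big(p^{3d}+\frac\Lambda{|G|}\Big)
\le2^{-d}+\Lambda2^{-\mu}.
\]
So the probability that some leaf has absolute value at least $\tau$ at some $z$ is at most $\tau^{-2}(2^{-d}+\Lambda2^{-\mu})$.

\medskip\noindent\emph{Stopping after many forks.}
Let the forks occur at $v_1,\dots,v_s$, in this order. Let $t_i,v_i'$ be the two nodes of the $i$th fork, and let $J_i$ be the set of indices at which $t_i$ has a $1$ and $v_i'$ has a $0$. Call $(v_i,t_i,J_i)_{i\le s}$ the \emph{record}. It has the following properties.
\begin{itemize}
\item[(i)] The $v_i$ lie at increasing depths on one branch, and $\sum_i\sigma(v_i)\ge16r/p$.
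\item[(ii)] The node $t_i$ is at most $b(v_i)$ levels below $v_i$. The set $J_i$ consists of at least $j(v_i)$ indices at which the string from $v_i$ to $t_i$ has a $1$.
\item[(iii)] $J_i\cap I(t_{i'})=\emptyset$ for $i'>i$.
\end{itemize}
Property (iii) holds because $t_{i'}$ descends from $v_i'$ and $J_i\cap I(v_i')=\emptyset$.

Fix $z$ and any list satisfying (i)--(iii). Let $E_i$ be the event that
\[
|W_{t_i}(z)|\ge\tau\quad\text{and}\quad\|D_{I(t_i)\setminus J_i}\|_\infty\le K .
\]
It depends only on the $x_l$ with $l\in I(t_i)$. Since $\sigma(v_i)\le\sigma(t_i)\le2\sigma(v_i)$, Lemma \ref{lem:test} applies to $t_i$ and $J_i$. Conditionally on any values of the $x_l$ with $l\notin J_i$, the probability of $E_i$ is therefore at most
\[
2\Lambda K^2\tau^{-2}\,2^{-p\sigma(v_i)}\le2^{-p\sigma(v_i)/2}.
\]
Here we used that $2\Lambda K^2\tau^{-2}=2^{O(\Delta)}$, that $\sigma(v_i)\ge C_1\Delta$, and that $C_1$ is large.

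By (iii), the events $E_{i'}$ with $i'>i$ do not depend on $(x_l)_{l\in J_i}$. Integrating first over the coordinates in $J_1$, then over those in $J_2$, and so on, gives
\[
\Pr(E_1\cap\dots\cap E_s)\le\prod_i2^{-p\sigma(v_i)/2}.
\]
There are $2^r$ relevant patterns $z$. There are at most $4^r$ sequences $(v_i)$, since it suffices to specify a branch and a set of levels. Given $v_i$, the pair $(t_i,J_i)$ can be chosen in at most $2^{2b(v_i)+1}\le2^{p\sigma(v_i)/4}$ ways. By (i), the probability that all the $E_i$ hold for some $z$ and some list is at most
\[
8^r\cdot2^{-(p/4)(16r/p)}=2^{-r}.
\]

If $\|D_{[r]}\|_\infty\le K$, then the second condition in every $E_i$ holds by (\ref{eq:mono}), so a descent that stops after many forks produces such a list. Together with Lemma \ref{lem:load}, this gives
\[
\Pr\big(\|W_{U,A}\|_\infty>\theta\big)\le2^{-d}+2^{-r}+\tau^{-2}\big(2^{-d}+\Lambda2^{-\mu}\big).
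\]
Each of $\theta^{-1}$, $\tau^{-1}$ and $\Lambda$ is $2^{O(\Delta)}$. So the right side is at most $\theta$ once $C_1$, and then $L$, is large enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADMPT} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank and G. Tardos. Linear hash functions. \emph{J. ACM} 46 (1999), 667--683.

\bibitem{DD} M. Dhar and Z. Dvir. Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. \emph{TheoretiCS} (2024). arXiv:2204.01665.

\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6 (1978), 899--929.

\bibitem{GKM} L.-A. Gottlieb, A. Kontorovich and E. Mossel. VC bounds on the cardinality of nearly orthogonal function classes. arXiv:1007.4915.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69 (1995), 217--232.

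\bibitem{HL} D. Haussler and P. M. Long. A generalization of Sauer's lemma. \emph{J. Combin. Theory Ser. A} 71 (1995), 219--240.

\bibitem{HWS} S. Hu, N. Weinberger and O. Shayevitz. On the VC-dimension of binary codes. arXiv:1703.01586.

\bibitem{ILL} R. Impagliazzo, L. A. Levin and M. Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989, 12--24.

\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.} 7 (1992), 163--173.

\bibitem{MSW} B. McDonald, A. Sahay and E. L. Wyman. The VC-dimension of quadratic residues in finite fields. arXiv:2210.03789.

\bibitem{Pajor} A. Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Travaux en Cours 16, Hermann, Paris, 1985.

\end{thebibliography}
\end{document}
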